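# Telling parents from children in a model of Poissonian interactions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Poissonian interactions model, each point of a parent process generates children according to a reproduction function $h$, which may charge both half-lines. We observe the two processes on $[0;T]$ and ask which one is the parent. We determine the minimax $\mathbb L_2$ separation rate of this problem over every intersection of a Besov body and a weak Besov body. For bounded functions of regularity $\delta$, it is $T^{-1/8}$ if $\delta\le 1/8$, $T^{-3\delta/(8\delta+2)}$ if $1/8\le\delta\le1/2$, and $T^{-1/4}$ if $\delta\ge1/2$. A single procedure, built on triples of points, attains all the rates with no loss for adaptation. The lower bound combines a reflection of the observed clumps of points with Enflo's inequality on the discrete cube.

## 1 Introduction

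Once two spike trains, or the occurrences of two motifs along a genome, are known to be dependent, one wants to know which drives the other. Along a DNA strand, the order of the positions does not settle this. Nor does it in time, if the two recordings have unknown latencies.

Sansonnet [14] and Sansonnet and Tuleau-Malot [15] describe such data as follows. The parents $N_p$ form a Poisson process with intensity $\mu_p$. Given $N_p$, the children $N_c$ form a Poisson process with intensity
$$\nu(t)=\mu_c+\sum_{u\in N_p}h(t-u),\tag{1.1}$$
where $\mu_c$ accounts for orphans and $h\ge 0$ may charge negative lags. The test of "$h=0$" in [15] takes the roles of the two processes as given. Its authors remark that the roles may be unknown in practice. They also remark that the roles cannot be exchanged, because children can share a parent while parents never share a child. This suggests the question studied here: *how strong must the interaction be for this asymmetry to reveal the parent?*

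The minimax results that we know for parent–child models assume the roles known. They concern the estimation of $h$ (see [14] and Hoffmann and Trabs [4]) and the detection of dependence (see [15], which builds on Fromont *et al.* [3]). Shiotani *et al.* [16] obtain rates for the lead–lag time between two point processes, but this time does not determine the roles in (1.1).

The use of higher moments to find a direction is well established. For count data, Park and Raskutti [11] use overdispersion. Qiao *et al.* [12] use a third-order factorial cumulant that vanishes in one direction only, and our Proposition 1 is a point process analogue of their criterion. Third-order cumulants are used for Hawkes networks by Achab *et al.* [1] and by Jung and Lee [7]. Kresin *et al.* [8] use them to certify the arrow of time in a single cluster process, and build reversible null models by reflecting its latent clusters. These works establish identifiability and study particular statistics. To our knowledge, no optimal separation rate is known for the question above.

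We obtain this rate, up to constants, over all the classes of alternatives considered in [15]. With regularity index $\delta$ and sparsity index $\gamma$, it equals
$$\rho_T=\max\left\{T^{-1/4},\ \min\left[T^{-1/8},\ T^{-\frac{3\delta}{8\delta+2}},\ \Big(\frac{\ln T}{T}\Big)^{\frac{\gamma}{1+2\gamma}}\right]\right\}.\tag{1.2}$$
The main difficulty is the lower bound. At this scale, both orientations are easily distinguished from independence, so the usual comparison of a mixture with a fixed null distribution fails. We compare the two mixtures directly, by placing them at opposite vertices of a cube whose edges reverse the roles inside one clump of points.

Section 2 describes the procedure and Section 3 states the results. Section 4 concludes, and Section 5 contains the proofs.

## 2 Description of the procedure

Fix $\kappa>1$ and $R_\infty>0$. Let $\Theta$ be the set of $\theta=(\mu_p,\mu_c,h)$ such that $\mu_p,\mu_c\in[\kappa^{-1};\kappa]$, $0\le h\le R_\infty$, and $h$ vanishes outside $[-1;1]$. All three parameters are unknown. This corresponds to the regime of [15] where the number of parents is proportional to $T$.

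We use the stationary version of (1.1) on $\mathbb R$. Both processes are observed on the same window $[0;T]$, with $T\ge60$, so that the design does not reveal the roles. The observed pair $(X,Y)$ equals $(N_p,N_c)$ under $\mathbb P^{+}_\theta$ and $(N_c,N_p)$ under $\mathbb P^{-}_\theta$. We want to recover the sign $\sigma$ from data with law $\mathbb P_\theta^\sigma$.

The *lag* of $(x,y)\in X\times Y$ is $y-x$. Write $\check h(t)=h(-t)$. The cross-covariance density of $X$ and $Y$ is $c=\mu_ph$ if $\sigma=+$, and $c=\mu_p\check h$ if $\sigma=-$. It therefore does not identify $\sigma$.

Let $\{\varphi_\lambda,\lambda\in\Lambda\}$ be the Haar basis of $\mathbb L_2([-1;1])$. It consists of the father functions $\mathbf 1_{[-1;0[}$ and $\mathbf 1_{[0;1[}$ and of the wavelets $2^{j/2}\psi(2^j\cdot-k)$, where $\psi=\mathbf 1_{[1/2;1[}-\mathbf 1_{[0;1/2[}$ and $(j,k)$ ranges over
$$\Gamma=\{(j,k):j\ge0,\ -2^j\le k<2^j\}.$$
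Let $\Lambda_J$ index the father functions and the wavelets with $j<J$, so that $|\Lambda_J|=2^{J+1}$. We write $\beta_\lambda$ and $c_\lambda$ for the coefficients of $h$ and $c$. Their projections on the span of $\{\varphi_\lambda,\lambda\in\Lambda_J\}$ are $h_J$ and $c_J$. Passing from $h$ to $\check h$ only permutes the coefficients within each level, up to signs.

### 2.1 The single statistics

Put $\ell=\lfloor T/3\rfloor-9$ and $B_r=(r-1)T/3+[3;3+\ell[$ for $r=1,2,3$. For $g\in\mathbb L_2([-1;1])$, extended by zero, put $\bar g=g-g(\cdot-2)$. Then $\int\bar g=0$ and $\int \bar gc=\langle g,c\rangle$, which removes the need to estimate the mean intensities. Define
$$A_r(g)=\frac1\ell\sum_{x\in X\cap B_r}\ \sum_{y\in Y}\bar g(y-x)$$
and $\Delta(g)=S_X(g)-S_Y(g)$, where
$$S_X(g)=\frac1\ell\sum_{x\in X\cap B_3}\ \sum_{y\ne y'\in Y}\bar g(y-x)\bar g(y'-x),\qquad S_Y(g)=\frac1\ell\sum_{y\in Y\cap B_3}\ \sum_{x\ne x'\in X}\bar g(y-x)\bar g(y-x').$$
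The inner sums run over ordered pairs.

**Proposition 1.** *There is $v=v(\kappa,R_\infty)$ such that, under any $\mathbb P_\theta^\sigma$ and for $\|g\|_2=1$,*
$$\mathbb E A_r(g)=\langle g,c\rangle,\qquad \sigma\,\mathbb E\Delta(g)\ge\frac{\langle g,c\rangle^2}{\mu_p},\qquad \operatorname{Var}A_r(g)\le\frac vT,\qquad \operatorname{Var}\Delta(g)\le\frac vT .$$
*If $h=0$, then $\mathbb E\Delta(g)=0$.*

It is thus enough to find a unit vector $g$ for which $|\langle g,c\rangle|$ is a large multiple of $T^{-1/4}$. Such a $g$ need not be a good estimate of $c/\|c\|_2$.

### 2.2 The aggregated procedure

Let $J_T=\lfloor\log_2(T/\ln T)\rfloor$. From the first block, compute $\hat c_\lambda=A_1(\varphi_\lambda)$ and
$$\hat c_{J,t}=\sum_{\lambda\in\Lambda_J}\hat c_\lambda\mathbf 1_{|\hat c_\lambda|>t}\,\varphi_\lambda,\qquad 0\le J\le J_T,\quad t\in\{0\}\cup\{2^{-i}:0\le i\le J_T\}.$$
Let $\mathcal G$ consist of $g_0=2^{-1/2}\mathbf 1_{[-1;1]}$ and of the nonzero $\hat c_{J,t}$, normalized in $\mathbb L_2$. The second block selects a maximizer $\hat g$ of $|A_2(g)|$ over $\mathcal G$. The third block gives the decision: for $\alpha\in]0;1[$,
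$$\Phi_\alpha=\operatorname{sign}(\Delta(\hat g))\,\mathbf 1\Big\{|\Delta(\hat g)|>\sqrt{v/(\alpha T)}\Big\}.\tag{2.1}$$
The value $0$ means that no orientation is declared.

## 3 Main theoretical results

### 3.1 Probability of first kind error

A procedure $\Phi$ with values in $\{-1,0,1\}$ has *level* $\alpha$ if $\mathbb P_\theta^\sigma(\Phi=-\sigma)\le\alpha$ for all $\theta\in\Theta$ and both signs $\sigma$.

**Proposition 2.** *The procedure $\Phi_\alpha$ has level $\alpha$. Moreover, if $h=0$, then $\mathbb P_\theta^\sigma(\Phi_\alpha\ne0)\le\alpha$.*

### 3.2 Probability of second kind error

The three conditions below correspond to the three kinds of elements of $\mathcal G$: the constant, the projections and the thresholded projections.

**Theorem 1.** *Let $\alpha,\beta\in]0;1[$. There exist $K$ and $T_0$, depending on $\alpha,\beta,\kappa,R_\infty$, such that $\mathbb P_\theta^\sigma(\Phi_\alpha\neq\sigma)\le\beta$ whenever $T\ge T_0$, $\theta\in\Theta$ and one of the following holds:*

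*(i) $\|h\|_1\ge KT^{-1/4}$;*

*(ii) $\|h_J\|_2^4\ge K\big(T^{-1}+2^JT^{-3/2}\big)$ for some $J\le J_T$;*

*(iii) $\sum_{\lambda\in\Lambda}\beta_\lambda^2\,\mathbf 1\{|\beta_\lambda|>K\sqrt{\ln T/T}\}\ge KT^{-1/2}$.*

The same bound then holds for the forced decision $\operatorname{sign}\Delta(\hat g)$, which uses neither $\kappa$ nor $R_\infty$.

### 3.3 Uniform separation rates

For $\delta,\gamma,R,R'>0$ and $q=2/(1+2\gamma)$, let $\mathcal S=\mathcal B^\delta_{2,\infty}(R)\cap\mathcal W_q^*(R')$ be the set of functions such that
$$\sum_k\beta_{(j,k)}^2\le R^22^{-2j\delta}\ \text{ for all }j\ge0,\qquad \sup_{s>0}s^q\sum_{\lambda\in\Gamma}\mathbf 1_{|\beta_\lambda|>s}\le R'^q.$$
We also allow $\delta=0$ or $\gamma=0$, meaning that the corresponding constraint is dropped. The uniform separation rate of a procedure $\Phi$ is
$$\rho(\Phi,\mathcal S,\beta)=\inf\Big\{\rho>0:\ \max_{\sigma}\ \sup_{\theta\in\Theta:\ h\in\mathcal S,\ \|h\|_2>\rho}\mathbb P^\sigma_\theta(\Phi\ne\sigma)\le\beta\Big\}.$$

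**Theorem 2.** *Let $\alpha,\beta\in]0;1[$, $\delta,\gamma\ge0$ and $R,R'>0$, and let $\rho_T$ be given by (1.2). There is a constant $C$ such that $\rho(\Phi_\alpha,\mathcal S,\beta)\le C\rho_T$ for all large $T$.*

We turn to lower bounds. The first shows that the floor $T^{-1/4}$ applies to every shape of $h$, even a known one.

**Proposition 3.** *Let $0\le h\le R_\infty$ be supported in $[-1;1]$ and put $\theta(h)=(1,e^{-\|h\|_1},h)$. The laws of the observations satisfy*
$$d_{TV}\big(\mathbb P^+_{\theta(h)},\mathbb P^-_{\theta(\check h)}\big)\le C(R_\infty)\sqrt T\,\|h\|_2^2 .$$

**Theorem 3.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$, let $\delta,\gamma\ge0$ and $R,R'>0$. There is $c_0>0$ such that, for all large $T$, every procedure $\Phi$ of level $\alpha$ satisfies $\rho(\Phi,\mathcal S,\beta)\ge c_0\rho_T$. If $\beta<1/2$, this holds for all procedures, whatever their level.*

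Hence $\rho_T$ is the minimax rate, logarithmic factor included. Without a sparsity constraint, it reads as follows.

| Regularity | Minimax rate | Function $g$ that suffices |
|---|---|---|
| $0\le\delta\le1/8$ | $T^{-1/8}$ | the constant |
| $1/8<\delta<1/2$ | $T^{-3\delta/(8\delta+2)}$ | a projection estimate dominated by noise |
| $\delta\ge1/2$ | $T^{-1/4}$ | an accurate projection estimate |

In Gaussian white noise, the classical exponents are $2\delta/(4\delta+1)$ for detection (see Ingster [5]) and $\delta/(2\delta+1)$ for estimation. The middle exponent above is three quarters of the first and is strictly larger than the second. Since $\Phi_\alpha$ does not depend on $\mathcal S$, adaptation costs only a constant. For detection in white noise, it costs an iterated logarithm (see Spokoiny [17]).

Finally, when $\gamma>1/2$ and $2\delta>\gamma/(1+2\gamma)$, the detection rate $(\ln T/T)^{\gamma/(1+2\gamma)}$ of [15] is polynomially smaller than $\rho_T=T^{-1/4}$. Dependence is then visible long before its direction.

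## 4 Conclusion

The roles in model (1.1) can be recovered without any information on the sign of the lags, and (1.2) gives the order of the signal required. The lower bounds are minimax over the unknown $\mu_p$ and $\mu_c$, and they use two processes with nearly equal mean intensities. We have not proved them for prescribed unequal mean intensities, where the reflection used below is no longer a symmetry. We have also not optimized the conservative threshold in (2.1), nor studied the procedure numerically.

## 5 Proofs

The letter $C$ denotes constants that may change from line to line. They may depend on the fixed parameters of the statement being proved, but never on $T$ or $\theta$. We use three standard tools.

- **The Mecke formula** [9]. If $N$ is a Poisson process with intensity measure $\mu$, then $\mathbb E\sum^{\ne}f(t_1,\dots,t_k,N)=\int\mathbb Ef(t_1,\dots,t_k,N+\sum_i\delta_{t_i})\,d\mu^{\otimes k}$. The sum runs over tuples of distinct points of $N$.
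- **Bernstein's inequality** [10]. A sum of independent centered variables bounded by $b$, with total variance $V$, exceeds $C(\sqrt{Vu}+bu)$ in absolute value with probability at most $2e^{-u}$.
- **Rosenthal's inequality** [13]. A sum of $n$ independent centered variables with bounded sixth moments has sixth moment at most $Cn^3$.

All lemmas are proved in Section 5.7. Let $N(I)$ be the number of points of $X\cup Y$ in $I$.

**Lemma 5.1.** *(a) For integers $k,l,r\ge0$, an interval $I$ of length at most $8$ and $f\ge0$,*
$$\mathbb E\Big[N(I)^r\sum\nolimits^{\ne}f(x_1,\dots,x_k,y_1,\dots,y_l)\Big]\le C_{k,l,r}\int f,$$
*where the $x_i$ are distinct points of $X$ and the $y_i$ are distinct points of $Y$. In particular, $\mathbb EN(I)^r\le C_r$.*

*(b) The restrictions of $(X,Y)$ to intervals at mutual distances larger than $2$ are independent.*

In particular, the statistics computed from the three blocks are independent.

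### 5.1 Proof of Proposition 1

Apply the Mecke formula to $N_c$ given $N_p$, and then to $N_p$. The factorial moment density of $k$ parents $u_a$ and $l$ children $t_b$ is
$$\mu_p^k\ \mathbb E\prod_{b=1}^l\Big(\nu(t_b)+\sum_{a=1}^kh(t_b-u_a)\Big).\tag{5.1}$$
For $k=l=1$, this is a constant plus $c(y-x)$. Hence $\mathbb EA_r(g)=\langle g,c\rangle$.

Let $\sigma=+$. Since $\mathbb E\int\bar g\nu=0$, formula (5.1) with $(k,l)=(1,2)$ gives
$$\mathbb ES_X(g)=\mu_p\,\mathbb E\Big[\Big(\langle g,h\rangle+\int\bar g\nu\Big)^2\Big]\ge\mu_p\langle g,h\rangle^2=\frac{\langle g,c\rangle^2}{\mu_p}.$$
This expectation vanishes if $h=0$. For $(k,l)=(2,1)$, the density is $\mu_p^2\,(\mathbb E\nu(0)+h(y-x)+h(y-x'))$. Each of its terms is constant in $x$ or in $x'$, so $\mathbb ES_Y(g)=0$. The case $\sigma=-$ is the same, with $S_X$ and $S_Y$ exchanged and $\check h$ in place of $h$.

Each of $\ell A_r$, $\ell S_X$ and $\ell S_Y$ is a sum of $\ell$ variables $Z_i$, one for each unit cell of the block. The variable $Z_i$ depends on an interval $I_i$ of length $7$. For $S_X$, the Cauchy–Schwarz inequality gives
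$$Z_i^2\le N(I_i)^3\sum_{x\text{ in cell }i}\ \sum_{y\ne y'}\bar g^2(y-x)\,\bar g^2(y'-x),$$
so $\mathbb EZ_i^2\le C$ by Lemma 5.1(a). The same argument applies to $S_Y$ and $A_r$. By Lemma 5.1(b), the $Z_i$ with indices in a given class modulo $10$ are independent. The variance bounds follow. ∎

### 5.2 Proof of Proposition 2

Given $\hat g$, the variable $\sigma\Delta(\hat g)$ has variance at most $v/T$. Its mean is nonnegative, and is zero if $h=0$. Chebyshev's inequality gives both assertions. ∎

### 5.3 Proof of Theorem 1

Let $M=\max_{g\in\mathcal G}|\langle g,c\rangle|$. Fix $K_0>2$ such that
$$(K_0-2)^2/\kappa>\sqrt v\,\big(\alpha^{-1/2}+2\beta^{-1/2}\big).$$
Condition on the first block. Since $|\mathcal G|\le C\ln^2T$, Chebyshev's inequality shows that $\max_{\mathcal G}|A_2(g)-\langle g,c\rangle|\le T^{-1/4}$, except with probability at most $CT^{-1/2}\ln^2T$. On this event, $|\langle\hat g,c\rangle|\ge M-2T^{-1/4}$.

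If in addition $M\ge K_0T^{-1/4}$, then Proposition 1 and Chebyshev's inequality on the third block give $\Phi_\alpha=\sigma$ with conditional probability at least $1-\beta/4$. So it suffices to prove that, for large $K$ and $T$,
$$\mathbb P(M<K_0T^{-1/4})\le\beta/2.\tag{5.2}$$

*Case (i).* We have $M\ge\langle g_0,c\rangle=\mu_p\|h\|_1/\sqrt2$, which gives (5.2).

*Case (ii).* By linearity, $\langle\hat c_{J,0},c\rangle=A_1(c_J)$. This variable has mean $\|c_J\|_2^2$ and variance at most $v\|c_J\|_2^2/T$. It is therefore at least $\|c_J\|_2^2/2$, except with probability at most $CT^{-1/2}$.

Moreover $\mathbb E\|\hat c_{J,0}\|_2^2\le\|c_J\|_2^2+2^{J+1}v/T$. By Markov's inequality, with probability at least $1-\beta/2$,
$$M^2\ge\frac{\beta\,\|c_J\|_2^4}{16\,(\|c_J\|_2^2+2^{J+1}v/T)}\ge\frac1C\min\big(\|c_J\|_2^2,\ T2^{-J}\|c_J\|_2^4\big)\ge\frac{\sqrt K}{C\sqrt T}.$$
Here $K\ge1$ and $C$ does not depend on $K$. This gives (5.2).

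*Case (iii).* We use the following deviation bound.

**Lemma 5.2.** *There is $C_0$ such that $\max_{\lambda\in\Lambda_{J_T}}|\hat c_\lambda-c_\lambda|\le e_T:=C_0\sqrt{\ln T/T}$ with probability at least $1-C/T$.*

Work on this event and take a dyadic $t\in[2e_T;4e_T[$. It belongs to our grid for large $T$.

If $|\hat c_\lambda|>t$, then $\hat c_\lambda c_\lambda\ge\hat c_\lambda^2/2$. Hence $M\ge\|\hat c_{J_T,t}\|_2/2$. If $|c_\lambda|>2t$, then $|\hat c_\lambda|\ge\frac34|c_\lambda|>t$. Therefore
$$M^2\ge\frac9{64}\sum_{\lambda\in\Lambda_{J_T}}c_\lambda^2\,\mathbf 1_{|c_\lambda|>2t}.$$
For $j\ge J_T$, we have $|\beta_{(j,k)}|\le R_\infty2^{-j/2}\le R_\infty\sqrt{2\ln T/T}$. So, if $K\ge\max(\sqrt2R_\infty,8\kappa C_0)$, the last sum is at least $\kappa^{-2}$ times the sum in (iii). This gives (5.2). ∎

### 5.4 Proof of Theorem 2

The rate $\rho_T$ is the smallest of
$$a_1=T^{-1/8},\qquad a_2=T^{-1/4}\vee T^{-\frac{3\delta}{8\delta+2}},\qquad a_3=T^{-1/4}\vee(\ln T/T)^{\frac\gamma{1+2\gamma}}.$$
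We check that Theorem 1 applies when $h\in\mathcal S$ and $\|h\|_2$ exceeds a large multiple of any of them.

For $a_1$, the inequality $\|h\|_1\ge\|h\|_2^2/R_\infty$ gives (i).

For $a_2$, we may assume $\delta>1/8$, since otherwise $a_2\ge a_1$. Let $J$ be the least integer with $2^J\ge T^{3/(8\delta+2)}$. Then $J\le J_T$ for large $T$, and
$$\|h-h_J\|_2\le C2^{-J\delta}\le Ca_2,\qquad T^{-1}+2^JT^{-3/2}\le3a_2^4.$$
This gives (ii).

For $a_3$, we may assume $\gamma>0$. With $s=K\sqrt{\ln T/T}$,
$$\sum_{\lambda\in\Lambda}\beta_\lambda^2\mathbf 1_{|\beta_\lambda|\le s}\le2s^2+\int_0^s2u\,(R'/u)^q\,du\le Cs^{2-q}\le Ca_3^2.$$
This gives (iii). ∎

### 5.5 Proof of Proposition 3

Put $L=\lceil T\rceil+3$ and define model (1.1) on the circle $\mathbb R/L\mathbb Z$. Its restriction to $[0;T]$ has the law of our observations, because only parents in $[-1;T+1]$ matter. It therefore suffices to bound distances between laws on the circle, where we work from now on. Lemma 5.1 remains valid there, with the same proof.

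We use the following terms.

- A *gap* is an arc of length larger than $1$ between consecutive points of $X\cup Y$.
- The gaps split the points into *clumps*. If there is no gap, all points form one clump. There are at most $L$ clumps, and $n_z$ is the number of points of the clump $z$.
- An *edge* is a pair $e=(x,y)\in X\times Y$ at distance at most $1$. Its two points belong to the same clump.
- A *fork* is an unordered pair of distinct edges with the same endpoint in $X$. A clump $z$ has at most $n_z^3$ forks.

Given $h$, put $m=\|h\|_1$, $f=e^mh$ and $f_e=f(y-x)$, and define
$$V_h(z)=\sum_{\text{forks }\{e,e'\}\text{ in }z}f_ef_{e'}.$$

Let $\pi$ be a finitely supported prior on $h$. Put $\bar{\mathbb P}^+=\int\mathbb P^+_{\theta(h)}\,d\pi$ and $\bar{\mathbb P}^-=\int\mathbb P^-_{\theta(\check h)}\,d\pi$. Let
$$H^2=\int\Big(\sqrt{d\bar{\mathbb P}^+}-\sqrt{d\bar{\mathbb P}^-}\Big)^2,$$
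so that $d_{TV}(\bar{\mathbb P}^+,\bar{\mathbb P}^-)\le H$. Below, $\mathbb E$ refers to the model where $h\sim\pi$ and $(X,Y)\sim\mathbb P^+_{\theta(h)}$. The bracket $\langle\cdot\rangle$ is the posterior mean over $h$ given $(X,Y)$ in this model.

The next lemma is the key to both lower bounds. Its strength is that the posterior mean is taken before the square.

**Lemma 5.3.** $\displaystyle H^2\le2\,\mathbb E\sum_z\min\big(1,\langle V_h(z)\rangle\big)^2.$

**Lemma 5.4.** *Under $\mathbb P^+_{\theta(h)}$, the total number of points in the clumps that meet a given arc of length $4$ has $k$-th moment at most $C_k$, for every $k$. Consequently, $\mathbb E\sum_zn_z^k\le C_kL$.*

Take for $\pi$ the point mass at $h$. By Lemma 5.3 and the Cauchy–Schwarz inequality,
$$H^2\le\mathbb E\sum_{x\in X}\sum_{y\ne y'\in Y}n_{z(x)}^3\,f^2(y-x)f^2(y'-x),$$
where $z(x)$ is the clump of $x$. By the Mecke formula, the right-hand side equals
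$$\iiint f^2(y-x)f^2(y'-x)\ \mathbb E\Big[\big(\nu(y)+h(y-x)\big)\big(\nu(y')+h(y'-x)\big)\,\tilde n^3\Big]\,dx\,dy\,dy'.$$
Here $\tilde n$ is the size of the clump of $x$ after adding $x$, $y$, $y'$ and an independent offspring of $x$.

The added points lie in $[x-1;x+1]$. So $\tilde n$ is at most their number plus the total size of the original clumps that meet $[x-2;x+2]$. By Lemma 5.4 and Hölder's inequality, the expectation inside the integral is bounded. Thus $H^2\le CL\|f\|_2^4\le CT\|h\|_2^4$. ∎

### 5.6 Proof of Theorem 3

Fix $\zeta>0$. We construct, for some $c_0>0$ and all large $T$, a prior carried by
$$\{h\in\mathcal S:\ \theta(h)\in\Theta,\ \|h\|_2>c_0\rho_T\}\tag{5.3}$$
such that $d_{TV}(\bar{\mathbb P}^+,\bar{\mathbb P}^-)\le\zeta$.

This suffices. Indeed, the set (5.3) is stable under $h\mapsto\check h$. If $\rho(\Phi,\mathcal S,\beta)<c_0\rho_T$, then $\bar{\mathbb P}^+(\Phi=1)\ge1-\beta$ and $\bar{\mathbb P}^-(\Phi=1)\le\beta$. The latter probability is also at most $\alpha$ if $\Phi$ has level $\alpha$. Both assertions follow by taking $\zeta$ small.

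Put
$$r_1=\max\Big(\frac18,\frac{3\delta}{8\delta+2}\Big),\qquad r_2=\frac\gamma{1+2\gamma}.$$
If $r_1\ge1/4$ or $r_2>1/4$, then $\rho_T=T^{-1/4}$ for large $T$. In this case we apply Proposition 3 to $h=2c_0T^{-1/4}\mathbf 1_{[0;1[}$, whose coefficients indexed by $\Gamma$ vanish. From now on, $r_1<1/4$ and $r_2\le1/4$.

**The prior.** Divide $[0;1[$ into $D$ equal bins $I_1,\dots,I_D$. Let $\xi_1,\dots,\xi_D$ be independent Bernoulli variables with parameter $p$, and set
$$f=\eta\sum_{i=1}^D\xi_i\mathbf 1_{I_i},\qquad h=e^{-m}f,\qquad\text{where } m\ge 0\text{ solves } me^m=\int f.\tag{5.4}$$
Then $\|h\|_1=m$, in agreement with the notation of Section 5.5.

**Lemma 5.5.** *Suppose that $D\ge\sqrt L$, $\eta\le1/4$, $p\le1/2$ and $\tau:=\eta^2L/D\ge1$. Put $\Xi=L(\eta p)^4$. There is an absolute constant $C_*$ such that the prior (5.4) satisfies*
$$H^2\le C_*L^{-1/2}+e^{C_*\tau}\big(\Xi+\sqrt\Xi\big).$$

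**Choice of the parameters.** For large $T$, there are two cases.

- If $r_2\le r_1$, then $\rho_T=T^{-r_1}$. We set $\tau_0=1$.
- If $r_2>r_1$, then $\rho_T=(\ln T/T)^{r_2}$. We set $\tau_0=(r_2-r_1)\ln L/(2C_*)$.

In both cases, $\rho_T\le CL^{-r_1}$ and $\rho_T\le C(\tau_0/L)^{r_2}$.

Let $\varepsilon_0\in]0;1[$. The constants below do not depend on it. Put
$$\varepsilon=\varepsilon_0\rho_T,\qquad\eta=\min(R_\infty,1/4)\,L^{1/4-2r_1},\qquad p=\varepsilon^2/\eta^2,$$
and let $D$ be the power of two for which $\tau\in[\tau_0;2\tau_0[$.

Then $D\le L^{3/2-4r_1}$, and $D$ has this order up to a logarithmic factor. Since $1/8\le r_1<1/4$, we have $\eta\le\min(R_\infty,1/4)$, $D/\sqrt L\to\infty$ and $p\le CL^{2r_1-1/2}\to0$. So Lemma 5.5 applies, with
$$\Xi=L\varepsilon^8/\eta^4\le C\varepsilon_0^8\,(\rho_TL^{r_1})^8.$$
In the first case, $H^2\le C\varepsilon_0^4+o(1)$. In the second case, $e^{C_*\tau}\le L^{r_2-r_1}$ and $\sqrt\Xi\le CL^{-4(r_2-r_1)}\ln L$, so $H\to0$.

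**Support of the prior.** We have $pD=\varepsilon^2L/\tau\to\infty$. Hence $pD/2\le\sum_i\xi_i\le2pD$ with probability tending to one. On this event, $m\le2\eta p\to0$, so $\theta(h)\in\Theta$ and $\varepsilon/2<\|h\|_2\le\sqrt2\,\varepsilon$.

The wavelet coefficients of $h$ vanish when $2^j\ge D$. The definition of $r_1$ gives $\delta(3/2-4r_1)\le r_1$, and so $D^{2\delta}\|h\|_2^2\le C\varepsilon_0^2$. The Besov constraint therefore holds when $\varepsilon_0$ is small.

Suppose that $\gamma>0$. At a level $j$ with $2^j<D$, the function $f$ has at most $2^j$ nonzero coefficients. Each equals $\eta2^{j/2}D^{-1}(B-B')$, where $B$ and $B'$ are independent binomial variables with parameters $D2^{-j-1}$ and $p$. Since $B-B'$ is an integer and $q\le2$,
$$\mathbb E|B-B'|^q\le\mathbb E(B-B')^2\le pD2^{-j}.$$
Summing over the levels,
$$\mathbb E\sum_{\lambda\in\Gamma}|\beta_\lambda|^q\le CpD\,(\eta/\sqrt D)^q=C\varepsilon^2(L/\tau)^{2r_2}\le C\varepsilon_0^2.$$
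The sum $\sum_\Gamma|\beta_\lambda|^q$ dominates the supremum in the weak Besov constraint. By Markov's inequality, this constraint fails with probability at most $C\varepsilon_0^2$.

Thus the set (5.3), with $c_0=\varepsilon_0/2$, has prior mass at least $1-C\varepsilon_0^2-o(1)$. Conditioning the prior on this set moves each mixture by at most $C\varepsilon_0^2+o(1)$ in total variation. Taking $\varepsilon_0$ small completes the proof. ∎

### 5.7 Proof of lemmas

#### 5.7.1 Proof of Lemma 5.1

The variable $\nu(t)$ is at most $\mu_c$ plus $R_\infty$ times a Poisson variable of mean $2\mu_p$. By Hölder's inequality, all the densities (5.1) are therefore bounded, which is (a) for $r=0$.

For general $r$, write $N(I)^r$ as a sum over $r$-tuples of points of $I$. Sort the terms by their coincidences with each other and with the $x_i$ and $y_i$. Then apply the case $r=0$ to each of the finitely many patterns.

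For (b), the restriction to an interval depends only on the orphans in it and on the families whose parent lies within distance $1$ of it. ∎

#### 5.7.2 Proof of Lemma 5.2

Write $\ell\hat c_\lambda=\sum_iZ_i$ as in Section 5.1, and assign the level $j=0$ to the father functions. Consider the bipartite graph of pairs $(x,y)$ with $x$ in cell $i$ and $\bar\varphi_\lambda(y-x)\ne0$. If it has $E_i$ edges, then $|Z_i|\le2^{j/2}E_i$. Put $b=25\sqrt{T/\ln T}$. We claim that
$$\mathbb P(|Z_i|>b)\le CT^{-3}.\tag{5.5}$$

If $2^j\le\sqrt T$, this follows from $|Z_i|\le T^{1/4}N(I_i)^2$ and Markov's inequality with a high moment.

Suppose that $\sqrt T<2^j\le T/\ln T$. Then $|Z_i|>b$ forces $E_i>25$. The graph then has at least eleven non-isolated vertices, so it contains a forest with six edges. There are finitely many shapes of such forests. For each, root every tree at a point of $X$ and integrate from the leaves. The support of $\bar\varphi_\lambda$ has measure $2^{1-j}$, so Lemma 5.1(a) bounds the expected number of copies by $C2^{-6j}\le CT^{-3}$. This proves (5.5).

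Let $Z_i'=Z_i\mathbf 1_{|Z_i|\le b}$. With probability at least $1-C/T$, we have $Z_i=Z_i'$ for all $i$ and all $\lambda\in\Lambda_{J_T}$. Since $\mathbb EZ_i^2\le C$, we also have $|\mathbb EZ_i-\mathbb EZ_i'|\le CT^{-3/2}$.

Apply Bernstein's inequality with $u=2\ln T$ to the $Z_i'-\mathbb EZ_i'$ in each class modulo $10$. The deviation is at most $C\sqrt{T\ln T}$, except with probability $2T^{-2}$. A union bound over the classes and the at most $2T$ indices $\lambda$ concludes the proof. ∎

#### 5.7.3 Proof of Lemma 5.3

**Likelihoods.** Let $\mathbb Q$ be the law of two independent unit-rate Poisson processes on the circle, and let $n=|X|+|Y|$. Under $\mathbb P^+_{\theta(h)}$,
$$\nu(y)=e^{-m}\Big(1+\sum_{x\in X}f(y-x)\Big),\qquad\int\nu=Le^{-m}+m|X|.$$
The density of this law with respect to $\mathbb Q$ is $e^{L-\int\nu}\prod_{y\in Y}\nu(y)$, that is,
$$F_h=e^{L(1-e^{-m})-mn}\prod_{y\in Y}\Big(1+\sum_{e\ni y}f_e\Big).\tag{5.6}$$
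In the same way, the density of $\mathbb P^-_{\theta(\check h)}$ is
$$F_h^-=e^{L(1-e^{-m})-mn}\prod_{x\in X}\Big(1+\sum_{e\ni x}f_e\Big).\tag{5.7}$$
The choice $\mu_c=e^{-m}$ is what makes the two prefactors equal.

**Flips.** To *flip* a clump with first point $a$ and last point $b$, send each of its points $t$ to $a+b-t$ and exchange the labels $X$ and $Y$. If there is no gap, use $t\mapsto-t$ instead.

A flip preserves the arcs occupied by the clumps. It sends an edge $(x,y)$ to the edge $(a+b-y,\,a+b-x)$, which has the same lag.

Number the clumps by the position of their first point in $[0;L[$. Let $s_r$ flip the $r$-th clump, or do nothing if there is none. The maps $s_1,\dots,s_L$ are commuting involutions, and they do not depend on $h$.

They also preserve $\mathbb Q$. Indeed, given $n$, the locations are independent and uniform, and the labels are independent and fair. Fix which indices form the $r$-th clump and which of them are its first and last points. On this set, $s_r$ is induced by the map that keeps the two extreme locations, reflects the other locations of the clump, and acts bijectively on the labels. This map preserves both the set and the measure. The case without a gap is immediate.

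Let $F=\int F_h\,d\pi$ and $F^-=\int F^-_h\,d\pi$. By (5.6) and (5.7), $F^-=F\circ s_1\circ\dots\circ s_L$.

**The cube.** Enflo's inequality [2] states that, for $G:\{0,1\}^L\to\mathbb R$,
$$\sum_{\omega}\big(G(\omega)-G(\mathbf 1-\omega)\big)^2\le\sum_{r=1}^L\sum_\omega\big(G(\omega)-G(\omega^{(r)})\big)^2,$$
where $\omega^{(r)}$ is $\omega$ with its $r$-th coordinate changed. In terms of the Walsh coefficients, the two sides are $2^{L+2}\sum_{|A|\text{ odd}}\hat G(A)^2$ and $2^{L+2}\sum_A|A|\hat G(A)^2$, which proves it. Euclidean inequalities of this kind have been applied to the Hellinger distance in communication complexity (see Jayram [6]).

Apply the inequality to $G(\omega)=\sqrt{F\circ s_1^{\omega_1}\circ\dots\circ s_L^{\omega_L}}$ and integrate with respect to $\mathbb Q$. Since each $s_r$ is a measure-preserving involution,
$$H^2\le\sum_r\int\big(\sqrt F-\sqrt{F\circ s_r}\big)^2d\mathbb Q=2\sum_r\int\big(\sqrt F-\sqrt{F\circ s_r}\big)_+^2\,d\mathbb Q\le2\,\mathbb E\sum_r\Big(1-\frac{F\circ s_r}F\Big)_+^2.$$
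By Bayes' formula,
$$1-\frac{F\circ s_r}{F}=\Big\langle1-\frac{F_h\circ s_r}{F_h}\Big\rangle\le\min\Big(1,\Big\langle\ln\frac{F_h}{F_h\circ s_r}\Big\rangle\Big).$$

If $z$ is the $r$-th clump, then
$$\ln\frac{F_h}{F_h\circ s_r}=\sum_{y\in z}\ln\Big(1+\sum_{e\ni y}f_e\Big)-\sum_{x\in z}\ln\Big(1+\sum_{e\ni x}f_e\Big).$$
For nonnegative $a_i$, induction on their number gives
$$0\le\sum_i\ln(1+a_i)-\ln\Big(1+\sum_ia_i\Big)\le\sum_{i<k}a_ia_k.$$
So the sum over $y$ is at most $\sum_{e\text{ in }z}\ln(1+f_e)$, and the sum over $x$ is at least this quantity minus $V_h(z)$. Their difference is at most $V_h(z)$. ∎

#### 5.7.4 Proof of Lemma 5.4

Call an arc of length $4$ *blocking* if it contains no parent and its middle half contains no orphan. Its middle half is then empty, so no clump crosses it. Disjoint arcs are blocking independently, each with probability at least $e^{-6}$.

Let $I$ be the given arc. Let $S\ge0$ be the least integer such that the clumps meeting $I$ lie within distance $4S$ of $I$. Considering $s$ consecutive arcs on each side of $I$ gives $\mathbb P(S>s)\le2(1-e^{-6})^s$. If $8s+4\ge L$, this probability is zero.

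By Lemma 5.1(a), the number of points in an arc of length at most $8s+4$ has $2k$-th moment at most $C_k(s+1)^{2k}$. The Cauchy–Schwarz inequality then bounds the required moment by
$$C_k\sum_{s\ge0}(s+1)^k\,\mathbb P(S=s)^{1/2}\le C_k.$$
Covering the circle by at most $L$ such arcs $I$ gives the last assertion. ∎

#### 5.7.5 Proof of Lemma 5.5

Here $\mu_p=1$, $\mu_c\le1$ and $h\le1/4$, so all constants are absolute. The assumptions imply $\eta\ge L^{-1/4}$, $D\le L$ and $1/\eta\le L/D$.

**A good event.** Let $\Omega_X$ be the event on which:

- $|X|\le(1+\eta)L$;
- at most $4L$ ordered pairs of points of $X$, diagonal included, are at distance at most $1$;
- no arc of length $1/D$ contains six points of $X$.

Let $\Omega=\Omega_X\cap\{n\ge(2-\eta)L\}$.

Given $\xi$, the variable $|X|$, the pair count and $n$ have respective means $L$, $3L$ and $L(1+e^{-m}+m)\ge2L$. Each is a sum of $L$ local variables with bounded moments, and these split into a bounded number of independent families. By Rosenthal's inequality, a deviation of size $\eta L\ge L^{3/4}$ has probability at most $CL^{-3/2}$. The third condition fails with probability at most $L(2/D)^5$. Hence
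$$\mathbb P(\Omega^c)\le CL^{-3/2}.\tag{5.8}$$

**The posterior.** Let $N_i$ be the number of edges with lag in $I_i$. Put $U_i=\eta(N_i-L/D)$ and $w_i=e^{U_i+3\tau}$.

Change $\xi_i$ from $0$ to $1$, keeping the other coordinates fixed. The product in (5.6) is multiplied by at most $e^{\eta N_i}$.

The quantity $me^m$ increases by $\eta/D$. Its derivative is at most $e^{2\eta}$ for $m\le\eta$, so $m$ increases by at least $(1-2\eta)\eta/D$. On $\Omega$, the exponent in (5.6) has derivative $Le^{-m}-n\le-(1-\eta)L$ with respect to $m$. The prefactor is therefore multiplied by at most $e^{-(1-3\eta)\eta L/D}$.

Altogether, $F_h$ is multiplied by at most $w_i$. On $\Omega$, it follows that
$$\mathbb P\big(\xi_i=1\mid X,Y,(\xi_k)_{k\ne i}\big)\le\frac{p\,w_i}{1-p}\le2pw_i.$$
Since $w_i$ is a function of the data only,
$$\langle\xi_i\rangle\le2pw_i,\qquad\langle\xi_i\xi_k\rangle\le4p^2w_iw_k\quad(i\ne k).\tag{5.9}$$

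**Moments of the weights.** We have $N_i=\sum_{y\in Y}M_i(y)$, where $M_i(t)=\#\{x\in X:t-x\in I_i\}$. Also $\nu(t)\le1+\eta\,\#\{x'\in X:t-x'\in[0;1[\}$. On $\Omega_X$, we therefore have $M_i\le5$ and
$$\int M_i\,\nu\le\frac{|X|+4\eta L}D\le(1+5\eta)\frac LD.$$
For $s\in\{16,17\}$, the exponential formula for Poisson processes gives, on $\Omega_X$,
$$\ln\mathbb E\big[e^{s\eta N_i}\mid X,\xi\big]=\int(e^{s\eta M_i}-1)\,\nu\le s\eta(1+C\eta)\frac LD .$$
Thus $\mathbb E[\mathbf 1_\Omega e^{sU_i}]\le e^{C\tau}$. Since $N_i=L/D+U_i/\eta\le(L/D)(1+e^{U_i})$, we obtain
$$\mathbb E\Big[\mathbf 1_\Omega\sum_{i=1}^DN_iw_i^{16}\Big]\le Le^{C\tau}.\tag{5.10}$$

**Summation over the clumps.** Let $W_z$ be the largest $w_i$ among the bins that contain the lag of an edge of $z$, with $W_z=0$ if there is none. Let $d_z=1$ if some fork of $z$ has both lags in the same bin, and $d_z=0$ otherwise. Put $G_z=n_z^6(1+W_z)^4$. By (5.9), on $\Omega$,
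$$\langle V_h(z)\rangle^2\le C\eta^4\,G_z\,(p^4+p^2d_z).$$

We have $G_z\le G_z^2\le n_z^{24}+(1+W_z)^{16}$ and $\sum_zW_z^{16}\le\sum_iN_iw_i^{16}$. Lemma 5.4 and (5.10) then give
$$\mathbb E\Big[\mathbf 1_\Omega\sum_zG_z^2\Big]\le Le^{C\tau}.$$
A fork with both lags in one bin has its two points of $Y$ within distance $1/D$. So $\mathbb E\sum_zd_z\le CL/D$ by Lemma 5.1(a). The Cauchy–Schwarz inequality yields
$$\mathbb E\Big[\mathbf 1_\Omega\sum_zG_zd_z\Big]\le LD^{-1/2}e^{C\tau}.$$

On $\Omega^c$, the sum in Lemma 5.3 is at most $L$. Using (5.8), we conclude that
$$H^2\le CL^{-1/2}+e^{C\tau}\big(L\eta^4p^4+L\eta^4p^2D^{-1/2}\big).$$
The first term in parentheses is $\Xi$. The second equals $\tau\sqrt D\,(\eta p)^2$, which is at most $\tau\sqrt\Xi$. The factor $\tau$ is absorbed in the exponential. ∎
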